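# BUDGET-OPTIMAL STOCHASTIC APPROXIMATION WITH FEASIBLE SIMULATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the best dimension-free accuracy attainable in stochastic convex optimization with $M$ simulated subgradients and $K$ projections. The objective may be nonsmooth, and the simulator may fail outside the feasible set. Suppose its domain lies between concentric balls of radii $r$ and $R$. (I) By letting each batch drift inside a small ball, we attain the optimal statistical rate with $\min\{M,\sqrt{MR/r}\}$ projections, for both convex and strongly convex objectives. (II) We prove matching lower bounds for all randomized schemes, all budgets and all $r$. The case $r=R$ settles the open problem of the projection complexity of nonsmooth convex optimization. (III) For convex objectives, we show that $Q$ linear minimizations are worth $\Theta(\sqrt Q)$ projections. In particular, the $\varepsilon^{-4}$ complexity of feasible projection-free methods cannot be improved over general sets.

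## 1 INTRODUCTION

Since Robbins and Monro (1951), the cost of stochastic approximation (SA) has mostly been measured in samples. Constrained problems carry a second cost, because every projection is itself a convex program. Shanbhag and Blanchet (2015) give the two costs separate budgets, $M$ samples and $K$ projections, and study the scheme

$$x_{k+1}:=\Pi_X\Big(x_k-\frac{\gamma_k}{N_k}\sum_{j=1}^{N_k}g(x_k,\omega_{j,k})\Big),\qquad \sum_{k=1}^K N_k\le M,\tag{SA$_k$}$$

where $g$ is a sampled gradient. For smooth, strongly convex objectives they choose $K$ by minimizing an error bound, and find that it can be far smaller than $M$.

Two features of (SA$_k$) motivate this paper. First, it simulates only feasible points. This matters when the model has no meaning outside $X$, as with an unstable queue or an indefinite covariance matrix. Second, its savings rely on smoothness. It inspects the objective at only $K$ points, so its worst-case error on nonsmooth convex problems is at least of order $K^{-1/2}$, however large $M$ is (Nemirovski and Yudin 1983).

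We consider the problem

$$\min_{x\in X}\ f(x),\tag{1}$$

with solution $x^*$ and value $f^*$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$, and let $\Omega$ be the domain of the simulator. We assume that $X$ and $\Omega$ are compact and convex, with

$$0\in X\subseteq\Omega,\qquad r\mathbb B\subseteq\Omega\subseteq R\mathbb B,\qquad 0\le r\le R.$$

The case of main interest is $\Omega=X$. The function $f$ is convex and $G$-Lipschitz on $\Omega$. Its gradient is $L$-Lipschitz, where $L=\infty$ means that no differentiability is assumed. In the *strongly convex case* we take $L=\infty$, assume that $f-\frac\eta2\|\cdot\|^2$ is convex, and suppose $0<\eta R\le G/6$.

A simulation at $x\in\Omega$ returns a vector $g$ such that, given the past, $\mathbb E[g]\in\partial f(x)$ and $\mathbb E\|g\|^2\le G^2$. A simulation at $x\notin\Omega$ reports failure.

A *scheme* is any randomized algorithm that knows the constants above and makes at most $M\ge1$ simulations and $K\ge1$ calls to $\Pi_X$, at arbitrary points and in any order. Its error is $\mathbb E f(\hat x)-f^*$, where an infeasible output $\hat x$ has infinite cost. In the strongly convex case its error is $\mathbb E\|\hat x-x^*\|^2$. Minimax errors are taken over all dimensions $n$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $R/0=\infty$.

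**Research question: What is the smallest error attainable with budgets $M$ and $K$, and how many projections are needed to make full use of $M$ samples?** The answer is expressed through

$$\Delta(M,K):=\frac1{\sqrt M}+\min\Big\{\frac1{\sqrt K},\frac1K\sqrt{\frac Rr}\Big\},$$

$$\mathcal E(M,K):=\frac{GR}{\sqrt M}+\min\Big\{\frac{GR}{\sqrt K},\ \frac{GR}{K}\sqrt{\frac Rr},\ \frac{LR^2}{K^2}\Big\}.$$

| Objective | Access to $X$ | Order of minimax error | Optimal number of calls |
|---|---|---|---|
| Convex | $K$ projections | $\mathcal E(M,K)$ | $K^*\asymp\min\{M,\sqrt{MR/r},1+\sqrt{LR/G}\,M^{1/4}\}$ |
| Strongly convex | $K$ projections | $\min\{R^2,G^2\Delta(M,K)^2/\eta^2\}$ | $\min\{M,\sqrt{MR/r}\}$ |
| Convex | $Q$ linear minimizations | $\mathcal E(M,\sqrt Q)$ | $(K^*)^2$ |

Table 1: Minimax errors with simulation budget $M$.

Our contributions are as follows.

(I) We attain the first two rows of Table 1 without ever simulating outside $\Omega$ (Theorem 3).

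(II) We show that no scheme does better (Theorem 7), which identifies the optimal number of projections (Proposition 8). For $r\le R/4$ the hard instances have $\Omega=X$. Thus, for nonsmooth problems, the restriction to feasible simulation multiplies the required number of projections by a factor of order $\min\{\sqrt{R/r},\sqrt M\}$.

(III) We prove matching bounds when projections are replaced by linear minimizations (Theorem 9).

Earlier work falls into three groups.

*Schemes with few projections:* For smooth objectives, batching and acceleration save projections (Lan 2012, Zhang et al. 2013). Jalilzadeh et al. (2022) extend this to objectives with an available smoothing. Mahdavi et al. (2012) project only once, but use a constraint subgradient at every step. For general nonsmooth objectives, randomized smoothing reaches error $\varepsilon$ with $O(n^{1/4}GR/\varepsilon)$ projections (Duchi et al. 2012).

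The closest work is Thekumparampil et al. (2020). They obtain $O(GR/\varepsilon)$ projections with $O(G^2R^2/\varepsilon^2)$ samples, provided that $f$ can be simulated on a ball enclosing $X$, and they list the lower bound as an open problem. Asi et al. (2021) recover this upper bound, up to logarithms, by estimating gradients of the Moreau envelope. Our upper bound follows the same envelope approach. The lower bounds are our main contribution.

*Lower bounds:* Arjevani and Shamir (2015) and Woodworth and Srebro (2016) divide the links of a chain between two oracles. Nemirovski (1994) staggers the pieces of a maximum so that they are discovered in order, and Guzmán and Nemirovski (2015) smooth such maxima locally. We use all three ideas. Our additions are to place a whole chain inside each piece and to let the stagger grow with the depth of the query inside $X$. Recent lower bounds for projection-type oracles concern weak proximal oracles (Garber 2026) or nonconvex objectives (arXiv:2612.32206).

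*Projection-free schemes:* Nonsmooth problems require order $\varepsilon^{-2}$ linear minimizations (Lan 2013). Thekumparampil et al. (2020) attain this with infeasible simulations, whereas the known dimension-free bound with feasible ones is $\varepsilon^{-4}$ (Hazan and Kale 2012). Weibel et al. (2026) prove that the corresponding online regret is optimal for time-varying linear losses; see also Aggarwal (2026). Theorem 9 shows that a single fixed loss is already this hard.

Section 2 presents the scheme. Sections 3 and 4 treat lower bounds for projections and the linear minimization model, respectively.

## 2 STOCHASTIC APPROXIMATION WITH DRIFTING BATCHES

Fix $\lambda>0$ with $\delta:=\lambda G/r<1$. As in Flaxman et al. (2005), shrink the feasible set to $Y:=(1-\delta)X\subseteq X$. A projection onto $Y$ costs one projection onto $X$, and

$$Y+\lambda G\,\mathbb B=(1-\delta)X+\delta r\mathbb B\subseteq\Omega .$$

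For $y\in Y$ define the Moreau envelope

$$F(y):=\min_{w:\,y+w\in\Omega}\Big\{f(y+w)+\frac{\|w\|^2}{2\lambda}\Big\}.$$

Let $w(y)$ be the minimizer and write $\nabla F(y):=-w(y)/\lambda$. Strong convexity of the minimand gives $f(y)\ge f(y+w(y))+\|w(y)\|^2/\lambda$, so $\|w(y)\|\le\lambda G$. For $x,y\in Y$,

$$f(y)-\frac{\lambda G^2}2\le F(y)\le f(y),\qquad F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\frac{\|x-y\|^2}{2\lambda}.\tag{2}$$

The last inequality follows by using the point $y+w(y)$ in the definition of $F(x)$.

A *drifting batch* of size $N$ at $y\in Y$ starts from $w_1:=0$. For $t=1,\dots,N$, it simulates $g_t$ at $y+w_t$ and sets

$$\bar g_t:=\frac1{S_t}\sum_{i\le t}i\,g_i,\qquad S_t:=\frac{t(t+1)}2,\qquad w_{t+1}:=\Pi_{\lambda G\mathbb B}(-\lambda\bar g_t).$$

It returns $\bar g:=\bar g_N$. The last operation only rescales a vector. Hence the batch makes no call to $\Pi_X$, and all its simulations lie in $\Omega$.

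The estimate $\bar g$ may have bias of order $N^{-1/2}$. The next lemma shows that its mean nevertheless gives a lower model of $F$ with error of order $N^{-1}$, as in the inexact oracles of Devolder et al. (2014).

**Lemma 1** For every fixed $x\in Y$,

$$F(x)\ge F(y)+\langle\mathbb E\bar g,x-y\rangle-\frac{8\lambda G^2}N,\qquad \mathbb E\|\bar g-\nabla F(y)\|^2\le\frac{30G^2}N.$$

*Proof.* Let $\ell_t(w):=\langle g_t,w\rangle+\|w\|^2/(2\lambda)$ and $H_t:=\sum_{i\le t}i\ell_i$, with $H_0=0$. The function $H_t$ is $(S_t/\lambda)$-strongly convex, and $w_{t+1}$ minimizes it over $\lambda G\mathbb B$. With $v=w_{t+1}-w_t$,

$$\begin{aligned}H_t(w_{t+1})&\ge H_{t-1}(w_t)+t\ell_t(w_t)+t\langle g_t+w_t/\lambda,v\rangle+\frac{S_t}{2\lambda}\|v\|^2\\&\ge H_{t-1}(w_t)+t\ell_t(w_t)-\lambda\|g_t+w_t/\lambda\|^2,\end{aligned}$$

because $t^2\le2S_t$. Sum over $t$, and use $\mathbb E\|g_t+w_t/\lambda\|^2\le4G^2$ and the strong convexity of $H_N$. For every $w\in\lambda G\mathbb B$, this gives

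$$\sum_{t}\frac t{S_N}\mathbb E[\ell_t(w)-\ell_t(w_t)]\ge\frac{\mathbb E\|w-w_{N+1}\|^2}{2\lambda}-\frac{8\lambda G^2}N.\tag{3}$$

Take $w=w(x)$. The subgradient inequality at $y+w_t$, together with $f(y+w_t)\ge F(y)-\|w_t\|^2/(2\lambda)$, yields

$$F(x)\ge F(y)+\mathbb E\big[\langle g_t,x-y\rangle+\ell_t(w)-\ell_t(w_t)\big].$$

Averaging with weights $t/S_N$ and applying (3) proves the first claim. For $x=y$ it also gives $\mathbb E\|w(y)-w_{N+1}\|^2\le16\lambda^2G^2/N$.

The conditional means of the $g_t$ lie in $G\mathbb B$, and so does their weighted average. The differences between the $g_t$ and these means are martingale differences. Therefore

$$\mathbb E\|w_{N+1}+\lambda\bar g\|^2=\lambda^2\,\mathbb E\,\mathrm{dist}(\bar g,G\mathbb B)^2\le\lambda^2G^2\sum_t\frac{t^2}{S_N^2}\le\frac{2\lambda^2G^2}N.$$

The second claim follows because $(4+\sqrt2)^2\le30$. ∎

We insert these batches into the accelerated recursion of Lan (2012). Given $x^{\rm in}\in X$, let $x_0=z_0:=(1-\delta)x^{\rm in}$, $\theta_k:=2/(k+1)$ and $\gamma_k:=\lambda k/4$. For $k=1,\dots,K$, set

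$$\begin{aligned}y_k&:=(1-\theta_k)x_{k-1}+\theta_kz_{k-1},\\ z_k&:=\Pi_Y(z_{k-1}-\gamma_k\hat g_k),\\ x_k&:=(1-\theta_k)x_{k-1}+\theta_kz_k,\end{aligned}\tag{DSA$_k$}$$

where $\hat g_k$ is returned by a drifting batch of size $N$ at $y_k$. For use in Section 4, we allow inexact projections. We require only that $z_k\in Y$ and

$$\langle z_k-z_{k-1}+\gamma_k\hat g_k,\ z_k-u\rangle\le\vartheta\qquad\text{for all }u\in Y.\tag{4}$$

Exact projections satisfy (4) with $\vartheta=0$.

**Proposition 2** Let $K\le M$, $N=\lfloor M/K\rfloor$, $\mathbb E\|x^{\rm in}-x^*\|^2\le D$ and $\vartheta\le D/(2K)$. Then

$$\mathbb Ef(x_K)-f^*\le\frac{8D}{\lambda K^2}+\frac{46\lambda G^2K^2}M+\frac{3\lambda G^2R}{2r}.\tag{5}$$

*Proof.* Let $u:=(1-\delta)x^*$. By (2) and Young's inequality,

$$F(x_k)\le F(y_k)+\langle\hat g_k,x_k-y_k\rangle+\frac{\theta_k^2}\lambda\|z_k-z_{k-1}\|^2+\frac\lambda2\|\hat g_k-\nabla F(y_k)\|^2.$$

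Decompose

$$x_k-y_k=(1-\theta_k)(x_{k-1}-y_k)+\theta_k(u-y_k)+\theta_k(z_k-u).$$

Lemma 1 applies conditionally to the first two terms, since $x_{k-1}$ and $u$ are fixed before batch $k$. For the third, (4) gives

$$2\gamma_k\langle\hat g_k,z_k-u\rangle\le\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|z_k-z_{k-1}\|^2+2\vartheta.$$

Note that $\theta_k/(2\gamma_k)=4/(\lambda k(k+1))\ge\theta_k^2/\lambda$. With $e_k:=\mathbb EF(x_k)-F(u)$, we obtain

$$e_k\le(1-\theta_k)e_{k-1}+\frac{4\,\mathbb E\big[\|z_{k-1}-u\|^2-\|z_k-u\|^2+2\vartheta\big]}{\lambda k(k+1)}+\frac{23\lambda G^2}N.$$

Multiplying by $k(k+1)$ and summing gives $e_K\le8D/(\lambda K^2)+23\lambda G^2K/N$. To conclude, use $N\ge M/(2K)$, $f(x_K)\le F(x_K)+\lambda G^2/2$ and $F(u)\le f^*+\delta GR$. ∎

**Theorem 3 (Attainable error under both budgets)** There are schemes that simulate only in $\Omega$, return points of $X$, and satisfy the following.

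(i) In the convex case, $\mathbb Ef(\hat x)-f^*\lesssim\mathcal E(M,K)$.

(ii) In the strongly convex case, $\mathbb E\|\hat x-x^*\|^2\lesssim\min\{R^2,G^2\Delta(M,K)^2/\eta^2\}$.

*Proof.* We first show that, from any $x^{\rm in}\in X$ with $\mathbb E\|x^{\rm in}-x^*\|^2\le D\le R^2$, one can reach

$$\mathbb Ef(\hat x)-f^*\le40\,G\sqrt D\,\Delta(M,K).\tag{6}$$

Suppose $R/r\le K\le M$. Put $\Gamma^2:=1/M+R/(rK^2)\le2$ and $\lambda:=\sqrt D/(3GK^2\Gamma)$. Then $\delta\le\Gamma/3<1$, and (5) is at most $40G\sqrt D\,\Gamma$. Since $\Gamma\le\Delta(M,K)$, this proves (6).

Otherwise, run $K'=\min\{K,M\}$ steps of (SA$_k$) with $N_k=1$ and constant steplength $\gamma$, and average the simulated points. The standard estimate bounds the error by $(D+2K'\vartheta)/(2\gamma K')+\gamma G^2/2$. For the best $\gamma$ this is at most $G\sqrt{2D/K'}$, and (6) follows again.

(i) Apply (6) with $x^{\rm in}=0$ and $D=R^2$. It remains to obtain the term involving $L$ when $L<\infty$ and $K\le M$. Run (DSA$_k$) with $Y=X$, $x_0=z_0=0$, ordinary batch means and $\lambda\le1/L$. Both (2) and the conclusions of Lemma 1 then hold with $F=f$, so (5) holds without its last term. Choose $\lambda=\min\{1/L,R\sqrt M/(GK^2)\}$.

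(ii) Write $\Delta=\Delta(M,K)$, and let $S$ be the largest integer with $2^S\le\eta R/(640G\Delta)$. If $S<1$, return $0$. Otherwise, starting from $0$, apply (6) successively for $s=0,\dots,S-1$, with

$$D_s=4^{-s}R^2,\qquad M_s=\lfloor2^{s-S}M\rfloor,\qquad K_s=\lfloor2^{s-S}K\rfloor.$$

These budgets are positive because $2^S\le1/\Delta\le\min\{M,K\}$. They sum to at most $M$ and $K$, and $\Delta(M_s,K_s)\le2^{S-s+1}\Delta$.

Since $f(x)-f^*\ge\frac\eta2\|x-x^*\|^2$ on $X$, stage $s$ ends with mean-squared error at most $(80G/\eta)\sqrt{D_s}\,2^{S-s+1}\Delta\le D_s/4$. The final error is at most $4^{-S}R^2\le(1280G\Delta/\eta)^2$. ∎

## 3 LOWER BOUNDS UNDER A PROJECTION BUDGET

The terms involving $M$ are classical.

**Lemma 4** For every $K$, the minimax error is $\gtrsim GR/\sqrt M$ in the convex case and $\gtrsim\min\{R^2,G^2/(\eta^2M)\}$ in the strongly convex case.

*Proof.* Take $X=\Omega=[-R,R]$ and add $\mathcal N(0,G^2/2)$ noise to the derivative. In the convex case use the two objectives $\pm Gx/(2\sqrt M)$. In the strongly convex case use $\frac\eta2(x\pm\rho)^2$, where $\rho=\min\{R,G/(2\eta\sqrt M)\}$.

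In each case the two derivatives differ by at most $G/\sqrt M$, so the laws of the observations have relative entropy at most $1$. The two errors of any output sum to at least $GR/\sqrt M$ and $2\rho^2$, respectively. Pinsker's inequality completes the proof. ∎

For the terms involving $K$ we use noise-free instances in $\mathbb R\times\mathbb R^d\times\mathbb R^d$. Let $e_0$ be the unit vector of the first factor. Let $a_1,\dots,a_T$ and $b_1,\dots,b_T$ be independent, uniformly random orthonormal systems in the second and third factors.

Write $z^{(i)}$ for the component of $z$ orthogonal to $e_0$ and to the first $i$ pairs $(a_l,b_l)$. Given $\tau\in(0,1/2]$, call $z$ *$i$-blind* if

$$|\langle a_l,z\rangle|+|\langle b_l,z\rangle|\le\tau\|z^{(i)}\|\qquad\text{for all }l>i.$$

An instance built from the pairs is *concealed* at levels $i_0<\dots<i_K\le T$ if there are fixed measurable rules, defined for all $z$, such that:

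- **(C1)** At every $i_k$-blind $z\in\Omega$, the simulator's reply is given by a rule that reads only $z$ and the first $i_k$ pairs.
- **(C2)** For $k<K$, at every $i_k$-blind $z$, the reply of the oracle for $X$ is given by a rule that reads only $z$ and the first $i_{k+1}$ pairs.

**Lemma 5** Suppose the instance is concealed and

$$d\ge T+8\tau^{-2}\ln\big(2^{M+3}T(M+K+1)\big).$$

Then the output of any scheme is $i_K$-blind with probability at least $1/2$. This holds even if the scheme is told the first $i_0$ pairs.

*Proof.* Fix the scheme's internal randomness, and pad its execution to exactly $K$ calls to the oracle for $X$. For each $\pi\in\{0,1\}^M$, define a fictitious execution in which simulation $t$ fails exactly when $\pi_t=0$. All other replies are computed by the rules in (C1) and (C2).

In such an execution, a point $z$ produced after $k$ oracle calls depends only on the first $i_k$ pairs. Given these pairs, each later $a_l$ or $b_l$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Its inner product with $z$ exceeds $\tau\|z^{(i_k)}\|/2$ in absolute value with probability at most $2e^{-(d-T)\tau^2/8}$.

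Take a union bound over $2^M$ strings, $M+K+1$ points and $2T$ vectors. With probability at least $1/2$, every point of every fictitious execution is blind at its level. On this event, induction over the queries shows that the true execution equals the fictitious one indexed by its own pattern of failures. ∎

Let $T=Jm$, and divide $\{1,\dots,T\}$ into consecutive blocks $B_1,\dots,B_J$ of length $m$. Let $h_j$ be the first index of $B_j$. Our hard objectives are built from $\varphi:=\max_j\varphi_j$, where

$$\varphi_j:=U_j+\psi_j,\qquad U_j(z):=\Big(\sum_{l\in B_j}(\chi\langle a_l,z\rangle-4\tau)_+^2\Big)^{1/2}.\tag{7}$$

Here $\chi\in[1,2]$, and $\psi_j$ is a fixed affine function of the coordinates of $z$ along $e_0$, $a_{h_j}$ and $b_{h_j}$.

**Lemma 6** Suppose each $\varphi_j$ is $4$-Lipschitz. For $\sigma>0$, let

$$\tilde\varphi(z):=\min_{z'}\big\{\varphi(z')+32\|z'-z\|^2/\sigma\big\}.$$

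Then $\tilde\varphi$ is convex and $4$-Lipschitz, its gradient is $(64/\sigma)$-Lipschitz, and $\varphi-\sigma/8\le\tilde\varphi\le\varphi$. Moreover, for each $i\in B_j$, a rule reading only $z$ and the first $i$ pairs gives $\nabla\tilde\varphi(z)$ at every $i$-blind $z\in2\mathbb B$ that satisfies

$$\varphi_j(z)\ge\varphi_{j'}(z)+\sigma/2\qquad\text{for all }j'>j.\tag{8}$$

*Proof.* The first assertions are standard properties of the Moreau envelope. For the last, let $\varphi^{[i]}\le\varphi$ be obtained by deleting the pieces $j'>j$ and the terms $l>i$ of $U_j$. Let $z'$ be the minimizer in the definition of $\tilde\varphi(z)$ when $\varphi$ is replaced by $\varphi^{[i]}$.

The point $z'$ depends only on $z$ and the first $i$ pairs. It satisfies $\|z'-z\|\le\sigma/16$ and has the same coordinates as $z$ along all later pairs. The deleted terms of $U_j$ therefore vanish at $z'$. By (8), no deleted piece exceeds $\varphi_j$ there.

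Thus $\varphi(z')=\varphi^{[i]}(z')$, so $z'$ is also the minimizer for $\varphi$. Hence $\nabla\tilde\varphi(z)=64(z-z')/\sigma$. ∎

In the next construction each block is a chain whose links belong alternately to the objective and to the constraint. Traversing one chain takes order $m$ projections. A scheme that knew where all the chains start could traverse them in parallel. At feasible points, however, the start of a chain stays hidden until the previous chain has been traversed.

**Theorem 7 (Optimality among all schemes)** The bounds of Theorem 3 are optimal up to absolute constants, for all $M,K\ge1$ and $0\le r\le R$. This remains true if one requires $\Omega=X$ when $r\le R/4$, and $\Omega=R\mathbb B$ when $r>R/4$.

*Proof.* By Lemma 4, only the terms involving $K$ remain. We work in the unit ball and rescale at the end.

**The instance.** Set

$$J:=\max\{1,\min\{K,\lfloor R/(4r)\rfloor\}\},\qquad m:=2\lceil(2K+1)/J\rceil,\qquad T:=Jm.$$

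Then $4K+2\le T\le6K$ and

$$\frac1{Tm}=\frac J{T^2}\asymp\min\Big\{\frac1K,\frac R{rK^2}\Big\}.\tag{9}$$

For a parameter $\mu\in[(Tm)^{-1/2},1]$, put

$$\varepsilon:=\frac1{8\mu Tm},\qquad\sigma:=\frac\varepsilon J,\qquad\tau:=\frac{\sigma}{20\sqrt m}.$$

The vectors $u_l:=(b_l+a_l)/\sqrt2$ and $v_l:=(b_l-a_l)/\sqrt2$ are orthonormal. Write $p_l:=\langle u_l,z\rangle$ and $q_l:=\langle v_l,z\rangle$, and call $s:=\frac12-\langle e_0,z\rangle$ the *depth* of $z$. Define

$$V(z):=\Big(\sum_{l\le T,\ m\nmid l}(q_l-p_{l+1}-4\tau)_+^2\Big)^{1/2},\qquad X:=\{z\in\mathbb B:\ V(z)\le2s/J\}.$$

The set $X$ is compact and convex. Since $V(z)\le\sqrt2\|z\|$, it contains $\mathbb B/(4J)$. If $r\le R/4$, take $\Omega=X$, which contains $(r/R)\mathbb B$. Otherwise $J=1$, and we take $\Omega=\mathbb B$.

In (7) take $\chi=\sqrt2$, so that $\chi\langle a_l,z\rangle=p_l-q_l$. With $\Theta:=2s/J+\sigma$, set

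$$\varphi_j:=U_j-\frac{p_{h_j}}{\sqrt m}+(J+1-j)\Theta,\qquad f(z):=\tilde\varphi(z)+\frac\mu2\|z-e_0/2\|^2.$$

Each $\varphi_j$ is $4$-Lipschitz. Hence $f$ is $6$-Lipschitz on $\mathbb B$ and $\mu$-strongly convex. Its gradient has Lipschitz constant at most $64/\sigma+\mu=\mu(512T^2+1)$. The simulator returns $\nabla f$.

**The chain inequality.** For $l\in B_j$, telescoping and the Cauchy–Schwarz inequality give

$$p_{h_j}-p_l=\sum_{i=h_j}^{l-1}\big[(p_i-q_i)+(q_i-p_{i+1})\big]\le\sqrt m\,(U_j+V)+8\tau m.$$

On $X$ we have $\Theta\ge V+\sigma$. Since $8\tau\sqrt m=0.4\sigma$, it follows that

$$\varphi_j(z)\ge-\frac{p_l}{\sqrt m}+0.6\,\sigma+(J-j)\Theta\qquad(z\in X,\ l\in B_j).\tag{10}$$

**Verification of (C1).** Take the levels $i_k:=2k+1$, and suppose $i=i_k\in B_j$. Since $i$ is odd and $m$ is even, $i+1\in B_j$. For an $i$-blind $z\in X$, inequality (10) with $l=i+1$ gives

$$\varphi_j(z)\ge0.55\,\sigma+(J-j)\Theta.\tag{11}$$

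For $j'>j$ we have $U_{j'}(z)=0$, so $\varphi_{j'}(z)\le0.05\,\sigma+(J-j)\Theta$. Thus (8) holds, and Lemma 6 gives (C1). When $J=1$, condition (8) is vacuous, so (C1) holds on all of $\mathbb B$.

**Verification of (C2).** Let $z$ be $i$-blind, of arbitrary norm. Define $X'\supseteq X$ by keeping only the terms $l\le i$ of $V$, and let $z':=\Pi_{X'}(z)$. This point depends only on $z$ and the first $i+1$ pairs. It suffices to show that $z'\in X$, for then $z'=\Pi_X(z)$.

Let $W$ be the span of $e_0,u_1,v_1,\dots,u_i,v_i,u_{i+1}$, and let $y$ be the component of $z$ in $W^\perp$. Membership in $X'$ depends only on a point's component in $W$ and on the norm of its component in $W^\perp$. Hence the component of $z'$ in $W^\perp$ is a nonnegative multiple of $y$, of norm at most $1$.

Blindness gives $\|y\|\ge\|z^{(i)}\|/2$. So the coordinates $q_l$ for $l>i$, and $p_l$ for $l>i+1$, are at most $2\tau\|y\|$ in absolute value at $z$. At $z'$ they are therefore at most $2\tau$ in absolute value. Every omitted term of $V$ vanishes at $z'$, and $z'\in X$.

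**The error of a blind output.** Let $\zeta:=1/(2\mu T\sqrt m)$ and $z^\circ:=e_0/2+\zeta\sum_l(u_l+v_l)$. Then $\|z^\circ\|^2\le3/4$, and $s$, $V$ and all $U_j$ vanish at $z^\circ$. Hence $z^\circ\in X$ and

$$f^*\le f(z^\circ)\le-\frac\zeta{\sqrt m}+J\sigma+\mu T\zeta^2=-\varepsilon.$$

We may assume that the output $\hat z$ lies in $\mathbb B$, since projecting it onto $\mathbb B$ increases neither error. Choose $d$ as in Lemma 5, so that $\hat z$ is $i_K$-blind with probability at least $1/2$. On this event, either $\hat z$ is infeasible, or (11) gives $f(\hat z)\ge\varphi(\hat z)-\sigma/8>0$. In both cases its optimality gap is at least $\varepsilon$.

The minimizer $z^*$ satisfies $\varphi(z^*)\le-\varepsilon+\sigma/8$. By (10), $p_l(z^*)\ge\varepsilon\sqrt m$ for every $l$. On the same event, $p_l(\hat z)\le\tau\le\varepsilon\sqrt m/2$ for all $l>T/2$, because $i_K\le T/2$. Therefore

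$$\|\hat z-z^*\|^2\ge\frac{Tm\varepsilon^2}8=\frac1{512\mu^2Tm}.$$

Averaging over the pairs shows that each of these bounds, halved, holds in expectation for some fixed instance.

**Rescaling.** Replace $X$, $\Omega$ and $f$ by $RX$, $R\Omega$ and $Af(\cdot/R)$.

In the convex case take $\mu=(Tm)^{-1/2}$, so that $\varepsilon=\mu/8$, and

$$A=\min\Big\{\frac{GR}6,\ \frac{LR^2}{\mu(512T^2+1)}\Big\}.$$

The instance is admissible, and the error is at least $A\varepsilon/2\gtrsim\min\{GR/\sqrt{Tm},\,LR^2/K^2\}$.

In the strongly convex case take $A=GR/6$ and $\mu=\max\{(Tm)^{-1/2},6\eta R/G\}$. The modulus of strong convexity is at least $A\mu/R^2\ge\eta$, and the error is $\gtrsim\min\{R^2,G^2/(\eta^2Tm)\}$.

In both cases (9) completes the proof. ∎

**Remark:** When $\Omega=R\mathbb B$, order $GR/\varepsilon$ projections are needed for error $\varepsilon$ *even if the scheme is handed the entire objective*. Take $J=1$ and replace $U_1(z)$ by $\sqrt2\|z_a\|$, where $z_a$ is the component of $z$ in the second factor. This function dominates $U_1$ and vanishes at $z^\circ$, so all the error estimates persist. The objective now depends only on the first pair, which Lemma 5 allows us to disclose. The method of Thekumparampil et al. (2020) is therefore optimal in projections, whatever the number of subgradient calls.

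We can now identify the optimal number of projections.

**Proposition 8 (Optimal choice of $K$)** Let $C$ be a sufficiently large absolute constant.

(i) In the convex case, the least $K$ with minimax error at most $CGR/\sqrt M$ is

$$K^*\asymp\min\big\{M,\ \sqrt{MR/r},\ 1+\sqrt{LR/G}\,M^{1/4}\big\}.$$

(ii) In the strongly convex case, suppose $M\ge C^2G^2/(\eta R)^2$. The least $K$ with minimax error at most $CG^2/(\eta^2M)$ is of order $\min\{M,\sqrt{MR/r}\}$.

*Proof.* By Theorems 3 and 7, the requirement in (i) is equivalent, up to constants, to one of the three terms in the minimum defining $\mathcal E$ being $\lesssim GR/\sqrt M$. Solve each of these conditions for $K\ge1$. In (ii), the assumption on $M$ rules out meeting the target through the term $R^2$. The requirement then reduces to $\Delta(M,K)\lesssim1/\sqrt M$. ∎

**Remark:** For nonsmooth problems with $R/r\le M$, the optimal allocation uses about $\sqrt{MR/r}$ batches of about $\sqrt{Mr/R}$ samples each. When $R/r\ge M$, ordinary SA with one projection per sample is already optimal up to a constant factor.

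## 4 STOCHASTIC APPROXIMATION WITH LINEAR MINIMIZATIONS

Suppose now that $\Pi_X$ is replaced by an oracle that returns a maximizer over $X$ of a given linear function. Up to a sign, this is linear minimization. A scheme may call the oracle $Q\ge1$ times.

**Theorem 9 (Value of a linear minimization budget)** In the convex case the minimax error is $\asymp\mathcal E(M,\sqrt Q)$. The lower bound holds with $\Omega=X$ when $r\le R/4$.

*Proof.* **Upper bound.** We follow Lan and Zhou (2016). The left side of (4), maximized over $u$, is the Frank–Wolfe gap of the projection problem. On a $1$-smooth convex function over a set of diameter at most $2R$, some iterate among $t\ge2$ Frank–Wolfe steps has gap at most $27R^2/(t+2)$ (Jaggi 2013, Theorem 2).

Thus $O(K)$ calls enforce (4) with $\vartheta=R^2/(2K)$, which is all that the proof of Theorem 3(i) needs. Take $K=\lfloor c\sqrt Q\rfloor$ for a small absolute constant $c$.

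If this $K$ is zero, then $Q$ is bounded by a constant. In that case, average $M$ samples at $0$ and minimize the resulting linear function. The error is at most $\min\{2GR,\ 2GR/\sqrt M+LR^2/2\}$, which suffices.

**The instance for the lower bound.** Lemma 4 again supplies the term involving $M$. For the other terms we work in $2\mathbb B$. Set

$$J:=\max\{1,\min\{\lfloor\sqrt Q\rfloor,\lfloor R/(4r)\rfloor\}\},\qquad\ell:=\lceil(Q+1)/J\rceil,\qquad m:=4\ell,\qquad T:=Jm,$$

so that $J\le\ell$ and $Q+1\le J\ell\le3Q$. Put

$$r_0:=\frac1{2J},\qquad\iota:=\frac1{32T\sqrt\ell},\qquad\sigma:=\frac1{8J\sqrt\ell},\qquad\tau:=\frac{\iota r_0}{8\sqrt J}.$$

These choices give $20\tau\sqrt\ell\le\sigma/2$. For $l\in B_j$ define

$$y_l:=e_0+\frac1{\sqrt J}\sum_{j'\le j}b_{h_{j'}}+a_l,\qquad X:=\mathrm{conv}\big(r_0\mathbb B\cup\{(1-l\iota)y_l:\ l\le T\}\big)\subseteq2\mathbb B.$$

Take $\Omega=X$ if $r\le R/4$. Otherwise $J=1$, and we take $\Omega=2\mathbb B$. The oracle breaks ties in favor of the ball, and then of the smallest index $l$. It returns $0$ for the zero direction.

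Write $\alpha_l:=\langle a_l,z\rangle$, $\beta_j:=\langle b_{h_j},z\rangle$, $\beta_{J+1}:=0$ and $s:=1-\langle e_0,z\rangle$. In (7) take $\chi=1$. With $\Theta:=3s/J+\sigma$, set

$$\varphi_j:=U_j-\sqrt{J/\ell}\,\beta_j+(J+1-j)\Theta,\qquad f:=\tilde\varphi.$$

Each $\varphi_j$ is $4$-Lipschitz. As levels $i_0<\dots<i_Q$, take the first $Q+1$ indices that lie among the first $\ell$ indices of their block.

**Verification of (C1).** The linear functional

$$\Lambda_j(z):=\sqrt J(\beta_j-\beta_{j+1})-\sum_{l\in B_j}\alpha_l$$

vanishes at every $y_l$ and has norm at most $\sqrt{2J+m}\le3\sqrt\ell$. Write $z\in X$ as a convex combination with weight $\omega$ on the ball. Then $s\ge\omega(1-r_0)\ge\omega/2$, so $\Lambda_j(z)\le3\sqrt\ell\,r_0\omega\le3\sqrt\ell\,s/J$.

Suppose also that $z$ is $i$-blind for a level $i\in B_j$. Its coordinates along later pairs are at most $2\tau$ in absolute value, and at most $\ell$ indices of $B_j$ are $\le i$. Hence

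$$\sqrt J\beta_j\le\Lambda_j(z)+2\tau\sqrt J+\sqrt\ell\,U_j+4\tau m.$$

It follows that

$$\varphi_j(z)\ge\sigma-18\tau\sqrt\ell+(J-j)\Theta.\tag{12}$$

For $j'>j$ we have $\varphi_{j'}(z)\le2\tau+(J-j)\Theta$. Thus (8) holds, and Lemma 6 gives (C1). As before, (8) is vacuous when $J=1$.

**Verification of (C2).** Let $z$ be an $i$-blind unit direction, where $i\in B_j$ is a level. The best value on the ball is $r_0$. Put

$$\xi:=\Big\langle z,\ e_0+J^{-1/2}\sum_{j'\le j}b_{h_{j'}}\Big\rangle.$$

For all $l>i$, blindness gives $|\langle z,y_l\rangle-\xi|\le2\tau\sqrt J=\iota r_0/4$.

If $\xi\le r_0/2$, no vertex with $l>i$ beats the ball. If $\xi>r_0/2$, then for $l>i+1$,

$$(1-(i+1)\iota)\langle z,y_{i+1}\rangle-(1-l\iota)\langle z,y_l\rangle\ge\iota\xi-\iota r_0/2>0.$$

In either case the reply is determined by the ball and $y_1,\dots,y_{i+1}$. This proves (C2).

**The error.** By Lemma 5, with $Q$ in place of $K$, the output is $i_Q$-blind with probability at least $1/2$. If it is also feasible, (12) gives $f(\hat z)\ge\sigma/2-\sigma/8>0$.

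On the other hand, $z^\circ:=(1-T\iota)m^{-1}\sum_{l\in B_J}y_l$ lies in $X$, and for every $j$,

$$\varphi_j(z^\circ)\le\frac1{2\sqrt\ell}-\frac{1-T\iota}{\sqrt\ell}+3T\iota+J\sigma\le-\frac1{4\sqrt\ell}.$$

The expected error is therefore at least $1/(8\sqrt\ell)$ on some fixed instance.

Finally, scale the sets by $R/2$ and replace $f$ by $Af(2\,\cdot/R)$, where $A=\min\{GR/8,\ LR^2\sigma/256\}$. The instance is admissible, and the error is

$$\gtrsim\min\Big\{\frac{GR}{\sqrt\ell},\frac{LR^2}{J\ell}\Big\}\asymp\min\Big\{\frac{GR}{Q^{1/4}},\ GR\sqrt{\frac R{rQ}},\ \frac{LR^2}Q\Big\}.\qquad∎$$

**Remark:** Consider an online learner that plays feasible points for $M$ rounds, observes subgradients there, and makes $O(M)$ linear minimizations. Averaging its plays gives a scheme in our sense. By Theorem 9 with $r=0$ and $L=\infty$, its worst-case expected regret is $\gtrsim GRM^{3/4}$, even when the same deterministic loss is used in every round.

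## 5 CONCLUDING REMARKS

We have characterized the trade-off between samples and projections for convex objectives at every level of smoothness, and for nonsmooth strongly convex objectives. Without smoothness, the trade-off depends on how much room the simulator has. Order $\sqrt M$ projections suffice when its domain is well rounded, order $M$ are needed when it is thin, and $\sqrt{MR/r}$ is the correct order in between.

The results are dimension-free, and the hard instances have dimension polynomial in the budgets, so better rates are possible in low dimension. The scheme needs to know the center and radius of the inner ball. We have not optimized constants or run numerical experiments.
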